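# What Is a Random Perturbation Worth? An Exchange Formula Between LLBoost Samples and Training Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

LLBoost improves an interpolating last layer by drawing $T$ random perturbations orthogonal to the training features and keeping the best one. The same layer could instead be improved by collecting more data. We ask how many training examples $T$ perturbations are worth.

We answer this question for noiseless over-parameterized linear regression with an isotropic random target. The answer depends on the learning curve alone. With a tuned radius and exact selection, $T$ perturbations are worth $k$ Gaussian examples when
$$\log T=\frac k2+\big(\text{area between the next } k \text{ steps of the log-loss learning curve and their final level}\big).$$
This determines $k$ to within $O(\log\log T)$ examples, with a universal constant, for every dimension, covariance and training set. The order of the error is optimal. In particular, $T$ perturbations or random seeds are never worth more than $2\log T+O(\log\log T)$ examples. The formula extends to arbitrary feature distributions when the new examples are volume sampled. Our proof also shows that the distortion of the universal vector quantizer of Harbuzova, Ordentlich and Polyanskiy is asymptotically optimal for every spectrum.

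## 1 Introduction

A trained model can be improved with more data or with more search. The return on data is described by learning curves. The return on search over seeds or perturbations is usually reported as a gain in accuracy, which is hard to compare across problems.

LLBoost (1) is a search method for which the two can be compared directly. It perturbs the last layer inside the null space of the training features, and a new training example changes the minimum norm interpolator inside the same null space. In this work, we compute the exchange rate between these two operations.

A heuristic calculation suggests that the rate is universal. Let $A$ be the feature covariance restricted to the null space, and let $w$ be the part of the target that lies there. A perturbation $z\sim\mathcal N(0,\tau^2I)$ lowers the test error by $2w^TAz-z^TAz$. The best of $T$ draws therefore gains about
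$$\max_\tau\Big(2\tau\|Aw\|\sqrt{2\log T}-\tau^2\operatorname{tr}A\Big)=2\log T\cdot\frac{\|Aw\|^2}{\operatorname{tr}A}.$$
For an isotropic target, this averages to $2\log T\cdot\operatorname{tr}A^2/\operatorname{tr}A$. One new example with null space component $u$ gains $u^TAu/\|u\|^2\approx\operatorname{tr}A^2/\operatorname{tr}A$. The covariance cancels from the ratio. This calculation fails when the spectrum decays quickly or the gain is large, but we show that the correction can be read off the learning curve.

Our contributions are as follows:

1. We bound the test error of LLBoost from both sides, for every target, covariance and $T\ge 3$ (Theorem 1).
2. We show that the standard resolvent approximation to the Gaussian learning curve is accurate to three examples, with no condition on the spectrum (Theorem 2).
3. We prove the exchange formula (Theorem 3) and deduce the $2\log T$ law (Corollary 1).
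4. We prove a converse to the universal quantization theorem of (2) (Corollary 2).

## 2 Related Work

(1) analyzed a single perturbation under isotropic Gaussian features and showed that it lowers the expected test error with constant probability. That analysis does not cover the best of $T$ draws or general covariances, and it makes no comparison with additional data.

Choosing the best of $T$ random vectors is random coding. For the Euclidean metric, see (3; 4), and see (5) for logarithmic redundancy terms for memoryless sources. The closest work to Theorem 1 is (2), which studies isotropic Gaussian codebooks under a general quadratic metric. The functions $D_w$ and $R$ below, and the variance $\tau^2$ in Lemma 4, come from that paper. Its main theorem is an achievability result. It takes $\log T$ proportional to the dimension and allows an additive error of $\eta\operatorname{tr}A$ for fixed $\eta>0$, which can exceed the entire gain of LLBoost. Its lower bound is the smaller water-filling distortion, which it shows to be within $0.11$ bit per coordinate. Theorem 1 is two-sided and dimension-free, and it shows that their achievable distortion cannot be improved.

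Resolvent approximations to learning curves appear in (6), and (7; 8) prove them under conditions on the spectrum. For the expected projection in Theorem 2, (9) obtains a small relative error when $\operatorname{tr}A/\|A\|$ is large and exceeds the sample size by a constant factor, and (10) gives related bounds. We are not aware of an earlier two-sided bound that loses only a constant number of samples for all spectra. Our proof uses Gaussian integration by parts in the style of the Stein–Haff identity (11). The expected error of volume sampling, which we rederive, is known from (12; 13).

The area above a level of the log-loss learning curve has been used as a description length (14). Bounds on sample complexity in terms of rate-distortion functions appear in (15). To our knowledge, the identity between this area and the cost of random search is new.

## 3 Preliminaries and Method

Vectors are columns and logarithms are natural. The symbols $c,c_1,c_2$ denote positive universal constants, and $c$ may change between occurrences. We assume $T\ge3$.

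**Noiseless Regression.** Features $x\in\mathbb R^d$ have second moment matrix $\Sigma\succ0$, and labels are $y=x^Tw^*$. Fix any training matrix $X\in\mathbb R^{d\times n}$ of rank $d-r$, with $r\ge1$. Let $P$ project onto the orthogonal complement of its columns, which we identify with $\mathbb R^r$. Let $A$ be the restriction of $P\Sigma P$ to this space, and choose coordinates in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Put $w=Pw^*$.

The minimum norm interpolator is $\widehat w=w^*-w$. For $z\in\mathbb R^r$, the test error of $\widehat w+z$ is
$$\|w-z\|_A^2=(w-z)^TA(w-z).$$
When we average over targets, we assume only that $\mathbb E\,ww^T=I_r$.

**LLBoost.** The method draws $z_1,\dots,z_T$ independently from the unit sphere of $\mathbb R^d$ and forms the candidates $\widehat w+\gamma Pz_j$. We retain $\widehat w$ as a fallback and select by test error, which corresponds to unlimited validation data. The radius $\gamma$ is tuned to the problem before the draws are made. The resulting errors are
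$$B_w(T)=\inf_{\gamma\ge0}\mathbb E_z\min\Big\{\|w\|_A^2,\ \min_{j\le T}\|w-\gamma Pz_j\|_A^2\Big\},\qquad B(T)=\mathbb E_wB_w(T).$$

Our lower bounds on the error need none of these idealizations. An *isotropic search* is any list of $T$ random perturbations in $\mathbb R^r$, each of which has a rotation invariant law given $w$, together with any rule that returns one of them or zero. The perturbations may be dependent. This covers LLBoost with a finite validation set, and adaptive choices of radius with fresh directions. It also covers gradient descent from $T$ isotropic initializations $w^{(0)}$, since each run converges to $\widehat w+Pw^{(0)}$.

**Additional Examples.** Given new features $x_1,\dots,x_k$ independent of $w^*$, put $u_j=Px_j$ and $U_k=[u_1,\dots,u_k]$. Let $P_k$ project onto the complement of their span in $\mathbb R^r$. The average test error of the refitted minimum norm interpolator is the learning curve
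$$L(k)=\mathbb E\|P_kw\|_A^2=\mathbb E\operatorname{tr}(P_kA).$$
We set $L(k)=L(0)$ for $k<0$ and $L(k)=0$ for $k\ge r$. We treat two models, each with an associated curve $G(0),\dots,G(r-1)$.

- **Gaussian model.** The $x_j$ are i.i.d. $\mathcal N(0,\Sigma)$. Put $\rho_j=\|P_ju_{j+1}\|^2$, so that $L(j)=\mathbb E\rho_j$, and let $G(j)=\exp\mathbb E\log\rho_j$. Under a standard Gaussian prior, $\rho_j$ is the predictive variance of the next label. Hence $\frac12\log(2\pi eG(j))$ is the log-loss learning curve.
- **Volume sampled model.** The feature law is arbitrary. The batch $(x_1,\dots,x_k)$ has density proportional to $\det(U_k^TU_k)$ with respect to i.i.d. sampling. Here we let $G(j)=L(j)$.

In both models $G$ is positive and nonincreasing (Appendix C). Define the *price of $k$ examples*, and the number of examples affordable with $T$ draws, by
$$C(k)=\frac k2+\frac12\sum_{j=0}^{k-1}\log\frac{G(j)}{G(k)},\qquad k_T=\max\{0\le k\le r-1:\ C(k)\le\log T\}.\tag{1}$$

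**Spectral Notation.** Let $N(t)=\sum_i t\lambda_i/(1+t\lambda_i)$. For $0<s<r$, define $t_s$ by $N(t_s)=s$. Set $t_s=0$ for $s\le0$ and $t_s=\infty$ for $s\ge r$. Put
$$M_s=(I+t_sA)^{-1},\quad D_w(s)=w^TAM_sw,\quad D(s)=\operatorname{tr}(AM_s),\quad R(s)=\tfrac12\log\det(I+t_sA),$$
with $M_s=0$ and $R(s)=\infty$ for $s\ge r$. Let $\kappa\in(0,r)$ solve $R(\kappa)=\log T$.

**Lemma 1.** *Let $0<s<r$.*

*(a) $R'(s)\ge\frac12$. In particular, $\kappa\le2\log T$.*

*(b) $D(s)=s/t_s$, and $D$ is nonincreasing and convex on $[0,\infty)$. In particular, $t_{s'}/t_s\ge s'/s$ for $s'\ge s$.*

*(c) $\det(I+tA)^{1/2}\ge e^{R(s)}(t/t_s)^{s/2}$ for $t\ge t_s$.*

*Proof.* We have $\frac{d}{dt}\log\det(I+tA)=N(t)/t\ge N'(t)$, which gives (a) and (c). In (b), only convexity needs an argument. The quantity $-D'(s)$ is the mean of the $\lambda_i$ under weights $\lambda_i/(1+t_s\lambda_i)^2$. The logarithmic derivative of a weight in $t$ is $-2\lambda_i/(1+t\lambda_i)$, which decreases with $\lambda_i$. So the mean is nonincreasing in $t$. □

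Let $e_j$ be the $j$-th elementary symmetric polynomial of the $\lambda_i$. We use Darroch's theorem (16): if a sum of independent Bernoulli variables has an integer mean, then that mean is a most likely value.

**Lemma 2.** *If $N(t)=m$ is a positive integer, then $e_mt^m\ge e_jt^j$ for all $j$, and $e_mt^m\ge\det(I+tA)/(7\sqrt m)$.*

*Proof.* A sum of independent Bernoulli variables with means $t\lambda_i/(1+t\lambda_i)$ equals $j$ with probability $e_jt^j/\det(I+tA)$. Darroch's theorem gives the first claim. The variance is at most $m$, so by Chebyshev's inequality at most $5\sqrt m$ integers carry probability at least $3/4$. This gives the second claim. □

## 4 Example Exchange Rates

We report no experiments. To show what Equation (1) says, Table 1 evaluates it on four model curves. In the second and third rows we replace the sum by an integral, which changes $2C(k)$ by at most $\log(G(0)/G(k))$.

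| Curve $G(j)$ | $2C(k)$ | $k_T$, to leading order |
|---|---|---|
| flat | $k$ | $2\log T$ |
| $r-j$ (isotropic features) | $r\log\frac r{r-k}$ | $r(1-T^{-2/r})$ |
| $(n+j)^{-\beta}$ | $(1+\beta)k-\beta n\log(1+\frac kn)$ | $2\log T$ if $\log T\ll n$; $\frac{2\log T}{1+\beta}$ if $\log T\gg n$ |
| $e^{-aj}$ | $k+ak(k+1)/2$ | $2\sqrt{(\log T)/a}$ |

Table 1: Each further example multiplies the required number of draws by at least $\sqrt e$, and by more where the learning curve is steep.

## 5 Theoretical Results

We establish the following, in order:

1. LLBoost has error $D(\kappa)$, up to a small shift of the argument.
2. Adding $k$ examples gives error $D(k)$, up to a constant shift.
3. The price $C$ approximates $R$, so the spectrum can be eliminated.

**Theorem 1.** *For every $A\succ0$, every $w$ and every $T\ge3$,*
$$D_w(\kappa+c\log\log T)\le B_w(T)\le D_w(\kappa-c\log\log T).$$
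*The lower bound holds for the expected error of every isotropic search.*

The proof is in Appendix A. It shows that, for the best radius, one perturbation reaches error $D_w(s)$ with probability $e^{-R(s)}$ up to factors polynomial in $s$. These factors do not depend on $w$, $A$ or the dimension.

**Theorem 2.** *In the Gaussian model, for every $A\succ0$ and every integer $k\ge0$,*
$$M_{k+3}\preceq\mathbb EP_k\preceq M_{k-3}.$$
*In both models, $D(k+3)\le L(k)\le D(k-3)$ for every integer $k$.*

The proof is in Appendix B. The next proposition, proved in Appendix C, removes the spectrum.

**Proposition 1.** *In both models, for $0\le k\le r-1$,*
$$R(k-3)-c\log(k+2)\le C(k)\le R(k+3)+c\log(k+2).$$
*Consequently, $|k_T-\kappa|\le c\log\log T$.*

**Theorem 3 (Exchange formula).** *There is a universal constant $c$ such that, in both models and for all $d$, $\Sigma$, $X$ and $T\ge3$,*
$$L(k_T+\Delta)\le B(T)\le L(k_T-\Delta),\qquad\Delta=\lceil c\log\log T\rceil.$$
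*The lower bound holds for the average error of every isotropic search.*

*Proof.* Since $\mathbb ED_w=D$, Theorem 1 and Proposition 1 give $D(k_T+\Delta-3)\le B(T)\le D(k_T-\Delta+3)$ for large enough $c$. The same lower bound holds for every isotropic search. Now apply Theorem 2. □

**Corollary 1 (The $2\log T$ law).** *In both models:*

*(a) Every isotropic search has average error at least $L(\lceil2\log T+c\log\log T\rceil)$.*

*(b) If the effective rank $r_0=(\operatorname{tr}A)^2/\operatorname{tr}A^2$ is at least $4\log T$, then*
$$B(T)\le L\Big(\Big\lfloor2\log T-\frac{8(\log T)^2}{r_0}-c\log\log T\Big\rfloor\Big).$$

*(c) For any $\tau>0$, the best of $T$ gradient descent solutions with initializations $\mathcal N(0,\tau^2I)$ has average error at least $L(\lceil2\log T\rceil+3)$.*

For instance, the best of $100{,}000$ Gaussian seeds does no better on average than zero initialization with $27$ more examples, whatever the covariance.

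**Corollary 2 (Converse for universal quantization).** *Let $\mathcal C\subset\mathbb R^r$ be any set of $T$ vectors and let $w\sim\mathcal N(0,I)$. For every $A\succ0$ there is an orthogonal matrix $O$ such that*
$$\mathbb E\min_{z\in\mathcal C}\|w-z\|^2_{OAO^T}\ge D(\kappa+c\log\log T).$$
*If $r\to\infty$ and $(\log T)/r$ tends to a positive constant, the right side is $D(\kappa)-o(\operatorname{tr}A)$, uniformly in $A$.*

The value $D(\kappa)$ is the distortion that the codebook of (2) asymptotically attains for all metrics simultaneously. So its gap to water-filling cannot be reduced, for any spectrum, by a codebook chosen without knowledge of the eigenvectors. Both corollaries are proved in Appendix D.

**Remarks.** *The order of $\Delta$ is optimal.* Take $A=I_r$, so that $L(k)=r-k$, and let $r\to\infty$ with $T$ fixed. Then $C(k)\to k/2$, so eventually $k_T\ge2\log T-1$. A perturbation in a unit direction $\theta$ gains at most $\langle w,\theta\rangle_+^2$. The limiting gain is therefore at most
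$$\mathbb E\max_{j\le T}(g_j)_+^2=2\log T-\log\log T+O(1),$$
where the $g_j$ are independent standard normals. Hence $\Delta\ge\log\log T-O(1)$ is necessary.

*Some condition on the new examples is needed.* Replace $x$ by $0$ with probability $1-\epsilon$, and by $x/\sqrt\epsilon$ otherwise. This leaves $B(T)$ unchanged and makes i.i.d. examples arbitrarily uninformative.

*Isotropy is needed for the ceiling of $2\log T$.* Let $A=\operatorname{diag}(\sqrt r,1,\dots,1)$ and $w\sim\mathcal N(0,I)$. The two perturbations $\pm(\sqrt{2/\pi},0,\dots,0)$ gain $2\sqrt r/\pi$. By Theorem 2 and the convexity of $D$, adding $k$ examples gains at most $(k+3)\operatorname{tr}A^2/\operatorname{tr}A\le2(k+3)$. So matching these two candidates takes at least $\sqrt r/\pi-3$ examples.

## 6 Discussion

We showed that random null space search and additional data trade at a rate set by the learning curve. On a slowly varying curve, doubling the number of draws is worth about $2\log2\approx1.39$ examples. This bears on the question of better sampling schemes raised in (1). Changing the radial law, or correlating the draws, adds at most $O(\log\log T)$ examples. Using the eigenvectors of the feature covariance can add arbitrarily many.

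Our results concern noiseless labels and squared error, and the comparison with examples is averaged over the target. The upper bounds on the error assume exact selection and a tuned radius. It remains open to find the corresponding formula for a finite validation set, and for classification.

# Appendix

## A Proof of Theorem 1

The case $w=0$ is trivial, so assume $w\neq0$. For $t,\tau>0$, write
$$b_i=\frac1{1+t\lambda_i},\quad a_i=1-b_i,\quad f(t)=\sum_i\lambda_ib_iw_i^2,\quad Y(z)=\frac t{\tau^2}\big(\|w-z\|_A^2-f(t)\big).$$
Thus $f(t_s)=D_w(s)$. Let $Q=\mathcal N(0,\tau^2I_r)$. Completing the square in each coordinate gives
$$\mathbb E_Qe^{-Y/2}=\det(I+tA)^{-1/2}.\tag{2}$$
Under the tilted law $d\widetilde Q=\det(I+tA)^{1/2}e^{-Y/2}dQ$, we have $z_i=a_iw_i+\tau\sqrt{b_i}\,g_i$ with $g$ standard normal.

**Lemma 3.** *If $z$ is rotation invariant, $0<s\le r-4$ and $t\ge t_s$, then*
$$\mathbb P\big(\|w-z\|_A^2\le f(t)\big)\le c_1(1+s)^{3/2}\,\frac t{t_s}\,\det(I+tA)^{-1/2}.$$

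*Proof.* By conditioning on $\|z\|$, we may take $z$ uniform on a sphere of radius $\gamma$. The probability is zero if $\gamma=0$. Otherwise put $\tau^2=\gamma^2/r$.

Let $q$ and $\widetilde q$ be the densities of $\|z\|^2/\tau^2$ under $Q$ and $\widetilde Q$. Both are continuous on $(0,\infty)$. By Markov's inequality and the definition of $\widetilde Q$, the probability is at most
$$\mathbb E_Q\big[e^{-Y/2}\,\big|\,\|z\|=\gamma\big]=\det(I+tA)^{-1/2}\,\widetilde q(r)/q(r).$$
Since $q$ is the $\chi_r^2$ density, Stirling's formula gives $q(r)\ge c/\sqrt r$. For any real $\mu$, the characteristic function of $(\mu+\sqrt{b_i}\,g_i)^2$ has modulus at most $(1+4b_i^2\xi^2)^{-1/4}$. By Fourier inversion,
$$\widetilde q(r)\le J(t):=\int_{\mathbb R}\prod_i(1+4b_i^2\xi^2)^{-1/4}d\xi.$$
Since $b_i(t)\ge(t_s/t)b_i(t_s)$, a change of variables gives $J(t)\le(t/t_s)J(t_s)$. It remains to show that $\sqrt r\,J(t_s)\le c(1+s)^{3/2}$. At $t=t_s$ we have $\sum a_i=s$, and there are two cases.

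- If $r\ge4s+8$, then at least $r/2$ of the $b_i$ are at least $1/2$. The integrand is at most $(1+\xi^2)^{-r/8}\le(1+r\xi^2/8)^{-1}$, so $J(t_s)\le\pi\sqrt{8/r}$.
- If $r<4s+8$, we use $\sum b_i=r-s\ge4$ and $b_i\le1$. These force the fourth largest $b_i$ to be at least $1/r$. The integrand is at most $(1+4\xi^2/r^2)^{-1}$, so $\sqrt r\,J(t_s)\le\frac\pi2(4s+8)^{3/2}$. □

**Lemma 4.** *If $1\le s<r$ and $z$ is uniform on the unit sphere of $\mathbb R^d$, then for some $\gamma$,*
$$\mathbb P\big(\|w-\gamma Pz\|_A^2\le D_w(s)\big)\ge c_2s^{-2}e^{-R(s)}.$$

*Proof.* Take $t=t_s$ and $\tau^2=\sum_ia_i^2w_i^2/s$. The law $Q$ is a mixture over $\gamma$ of the laws of $\gamma Pz$, so it suffices to bound $Q(Y\le0)$ from below. Changing measure gives
$$Q(Y\le0)\ge e^{-R(s)-1/2}\eta,\qquad\eta:=\widetilde Q(-1<Y<0).$$
We show that $\eta\ge cs^{-2}$. All expectations below are under $\widetilde Q$. Using $t\lambda_ib_i=a_i$ and the choice of $\tau$,
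$$Y=\sum_ia_i(g_i^2-1)-2\sum_iv_ig_i,\qquad v_i=a_i\sqrt{b_i}\,w_i/\tau,\qquad\sum_iv_i^2\le s.$$
So $Y$ is a centered polynomial of degree two in $g$, with some variance $\sigma^2>0$. Gaussian hypercontractivity (17) gives $\mathbb EY^4\le81\sigma^4$. Hölder's inequality then gives $\mathbb EY_+=\mathbb EY_-=\frac12\mathbb E|Y|\ge\sigma/18$. By Cauchy–Schwarz, each of the events $Y>0$ and $Y<0$ has probability at least $1/324$.

If $\eta\ge1/648$, we are done. Otherwise $\widetilde Q(Y\le-1)\ge1/648$, so the truncation $\overline Y=\max(-1,\min(Y,0))$ has variance at least $1/(324\cdot648)$.

On the other hand, $\|\nabla_gY\|^2=4\sum_i(a_ig_i-v_i)^2$ has mean at most $8s$. By Minkowski's inequality, its $L^2$ norm is at most $8\sqrt3\,s$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
$$\operatorname{Var}\overline Y\le\mathbb E\big[\|\nabla_gY\|^2\mathbf 1_{\{-1<Y<0\}}\big]\le8\sqrt3\,s\sqrt\eta.$$
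Hence $\eta\ge cs^{-2}$. □

**Lower bound.** Choose $8\le\delta\le c\log\log T$ with $e^{\delta/2}\ge4c_1(1+2\log T+\delta)^{3/2}$, and put $s=\kappa+\delta$. Let $\mathcal E$ be the error of an isotropic search. We show that $\mathbb E\mathcal E\ge D_w(s+4)$. This is trivial if $s>r-4$, so assume $s\le r-4$.

Let $p(t)=\mathbb P(\mathcal E<f(t))$. The zero perturbation has error $f(0)$ and does not contribute to this event. Lemma 1(a) gives $Te^{-R(s)}\le e^{-\delta/2}$. So a union bound, Lemma 3 and Lemma 1(c) yield
$$p(t)\le\tfrac14(t/t_s)^{1-s/2}\qquad\text{for }t\ge t_s.$$
Using $s\ge8$ and Lemma 1(b),
$$t^*:=\int_0^\infty p(t)\,dt\le t_s\Big(1+\frac1{2s-8}\Big)\le t_s\Big(1+\frac1s\Big)\le t_{s+1}.$$
The function $f$ decreases to zero, $-f'$ is decreasing, and $0\le p\le1$. Therefore
$$\mathbb E\mathcal E\ge\int_0^\infty(1-p(t))(-f'(t))\,dt\ge f(0)-\int_0^{t^*}(-f'(t))\,dt=f(t^*).$$
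Finally, $f(t^*)\ge D_w(s+1)\ge D_w(s+4)$.

**Upper bound.** Choose $0\le\delta\le c\log\log T$ with $c_2e^{\delta/2}\ge12(\log T)^3$, and put $s=\kappa-\delta$. We show that $B_w(T)\le D_w(s-1)$. If $s<1$, this holds because $\widehat w$ is retained.

Otherwise, use the radius from Lemma 4. Since $s\le2\log T$ and $Te^{-R(s)}\ge e^{\delta/2}$, each draw reaches error at most $D_w(s)$ with probability at least $3(\log T)/T$. All $T$ draws fail with probability at most $T^{-3}$, so
$$B_w(T)\le D_w(s)+T^{-3}\big(D_w(0)-D_w(s)\big).$$
Lemma 1(b) gives $1-t_{s-1}/t_s\ge1/s\ge1/T$. Also $1+t_{s-1}\lambda_i\le e^{2R(\kappa)}=T^2$. Hence
$$a_i(t_s)-a_i(t_{s-1})=a_i(t_s)\,\frac{1-t_{s-1}/t_s}{1+t_{s-1}\lambda_i}\ge T^{-3}a_i(t_s).$$
Multiplying by $\lambda_iw_i^2$ and summing gives $D_w(s-1)-D_w(s)\ge T^{-3}(D_w(0)-D_w(s))$, as required. □

## B Proof of Theorem 2

**Lemma 5.** *Let $K=\sum_i\mu_ig_ig_i^T$ be a finite sum, with $\mu_i>0$ and independent $g_i\sim\mathcal N(0,I_k)$. For $\epsilon>0$, let $h=\mathbb E\operatorname{tr}(K+\epsilon I)^{-1}$. Then*
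$$\sum_i\frac{\mu_ih}{1+\mu_ih}\le k+2.$$

*Proof.* Put $S=(K+\epsilon I)^{-1}$, $H=\operatorname{tr}S$ and $\alpha_i=\mu_iH/(1+\mu_iH)$. Differentiating with respect to $g_i$,
$$\operatorname{div}(Sg_i)=H-\mu_iH\,g_i^TSg_i-\mu_i\,g_i^TS^2g_i,\qquad\nabla\alpha_i=-\frac{2\alpha_i(1-\alpha_i)}H\,\mu_iS^2g_i.$$
Apply the identity $\mathbb E[g_i^TF]=\mathbb E[\operatorname{div}F]$ to $F=\alpha_iSg_i$. All terms have polynomial growth because $\epsilon>0$. Using $\alpha_i(1+\mu_iH)=\mu_iH$, we obtain
$$\mathbb E[\alpha_iH]=\mathbb E\Big[H\mu_i\,g_i^TSg_i+\alpha_i\mu_i\,g_i^TS^2g_i+2\alpha_i(1-\alpha_i)\mu_i\frac{g_i^TS^3g_i}H\Big].$$
Now $S^3\preceq HS^2$ and $\alpha_i+2\alpha_i(1-\alpha_i)\le2$. Summing over $i$,
$$\mathbb E\sum_i\frac{\mu_iH^2}{1+\mu_iH}\le\mathbb E\big[H\operatorname{tr}(KS)+2\operatorname{tr}(KS^2)\big]\le(k+2)h.$$
The function $x\mapsto\mu_ix^2/(1+\mu_ix)$ is convex on $[0,\infty)$, so Jensen's inequality completes the proof. □

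**Gaussian model.** The cases $k=0$ and $k\ge r$ are immediate, so let $1\le k\le r-1$. Write $U_k=A^{1/2}Z$, where $Z$ has independent standard normal rows $g_i^T$. Put
$$K=U_k^TU_k=\sum_i\lambda_ig_ig_i^T,\qquad K_{-i}=K-\lambda_ig_ig_i^T.$$
Both matrices are almost surely invertible. Deleting one eigenvalue lowers $N$ by less than one. So Lemma 5 and monotone convergence as $\epsilon\downarrow0$ give
$$\mathbb E\operatorname{tr}K^{-1}\le t_{k+2},\qquad\mathbb E\operatorname{tr}K_{-i}^{-1}\le t_{k+3}.\tag{3}$$
The matrix $\mathbb EP_k$ is diagonal, by symmetry under sign changes of the coordinates. The Sherman–Morrison formula gives $(P_k)_{ii}=(1+\lambda_ig_i^TK_{-i}^{-1}g_i)^{-1}$. Since $g_i$ is independent of $K_{-i}$, Jensen's inequality and Equation (3) give $\mathbb EP_k\succeq M_{k+3}$.

The other direction follows by duality. The span of $U_k$ is $A^{1/2}V$ for a uniformly random $k$-dimensional subspace $V$, and its orthogonal complement is $A^{-1/2}V^\perp$. Hence $I-P_k$ has the law of the projection $P'_{r-k}$, where primes denote objects defined from $A^{-1}$. Also $\sum_i\frac{1/(t\lambda_i)}{1+1/(t\lambda_i)}=r-N(t)$, so $M'_{r-s}=I-M_s$. The bound just proved gives
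$$I-\mathbb EP_k\succeq M'_{r-k+3}=I-M_{k-3}.$$
Taking traces against $A$ gives the bounds on $L$.

**Volume sampled model.** For i.i.d. columns with second moment $A$, expanding the determinant shows that the square of the $k\times k$ minor of $U_k$ with row set $\mathcal I$ has mean $k!\prod_{i\in\mathcal I}\lambda_i$. By Cauchy–Binet,
$$\mathbb E_{\mathrm{iid}}\det(U_k^TU_k)=k!\,e_k.\tag{4}$$
Since $\det(U_{k+1}^TU_{k+1})=\det(U_k^TU_k)\|P_ku_{k+1}\|^2$, it follows that
$$L(k)=(k+1)e_{k+1}/e_k.\tag{5}$$
Let $1\le k\le r-1$, and let a superscript $(i)$ indicate that $\lambda_i$ is deleted. We have $(k+1)e_{k+1}=\sum_i\lambda_ie_k^{(i)}$ and $e_k=e_k^{(i)}+\lambda_ie_{k-1}^{(i)}$. Therefore
$$L(k)=\sum_i\frac{\lambda_i}{1+\theta_i\lambda_i},\qquad\theta_i=e_{k-1}^{(i)}/e_k^{(i)}.$$
By Lemma 2, $N^{(i)}(t)=k$ implies $\theta_i\le t$, and $N^{(i)}(t)=k-1$ implies $\theta_i\ge t$. Hence $k-1\le N^{(i)}(\theta_i)\le k$. (The left inequality is automatic for $k=1$, and the right one for $k=r-1$.) Thus $t_{k-1}\le\theta_i\le t_{k+1}$, and
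$$D(k+1)\le L(k)\le D(k-1).\tag{6}$$
For the remaining values of $k$, the bounds follow from our conventions. □

## C Proof of Proposition 1

We first check that, in both models, $G$ is positive and nonincreasing and satisfies
$$\frac{k!\,e_k}{e^2k^2}\le\prod_{j<k}G(j)\le k!\,e_k\quad(1\le k\le r),\qquad\frac{k+1}{t_{k+3}}\le G(k)\le D(k-3)\quad(0\le k<r).\tag{7}$$

**Volume sampled model.** By Equation (5), the product equals $k!\,e_k$, and Newton's inequalities show that $G$ is nonincreasing. The bounds on $G(k)$ follow from Equation (6), because $D(k+1)=(k+1)/t_{k+1}$.

**Gaussian model.** Monotonicity follows by applying $P_{j+1}\preceq P_j$ to an independent feature vector. Next,
$$\prod_{j<k}\rho_j=\det(U_k^TU_k)=\sum_{|\mathcal I|=k}\Big(\prod_{i\in\mathcal I}\lambda_i\Big)\det(Z_{\mathcal I})^2.$$
Jensen's inequality and Equation (4) give the upper bound on $\prod_{j<k}G(j)$. For the lower bound, apply concavity of the logarithm with the weights $\prod_{i\in\mathcal I}\lambda_i/e_k$. Each $\det(Z_{\mathcal I})^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_k^2$ variables. Hence
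$$\sum_{j<k}\log G(j)\ge\log e_k+\sum_{j=1}^k\mathbb E\log\chi_j^2\ge\log(k!\,e_k)-2-2\log k.$$
Here we used $\mathbb E\log\chi_j^2\ge\log j-2/j$, which is the digamma bound $\psi(x)\ge\log x-1/x$. This also proves positivity.

Finally, $G(k)\le L(k)\le D(k-3)$. The variable $1/\rho_k$ is the last diagonal entry of $(U_{k+1}^TU_{k+1})^{-1}$. If $k+3<r$, exchangeability and Equation (3) give
$$1/G(k)\le\mathbb E[1/\rho_k]\le t_{k+3}/(k+1).$$
If $k+3\ge r$, this bound is vacuous. This proves Equation (7).

**Upper bound on $C$.** We may assume $k\ge1$ and $k+3<r$. Use Equation (7), the bound $k!\le e\sqrt k(k/e)^k$, and $e_kt^k\le\det(I+tA)$. These give
$$e^{2C(k)}=e^k\,\frac{\prod_{j<k}G(j)}{G(k)^k}\le\frac{e^kk!}{(k+1)^k}\,e_kt_{k+3}^k\le e\sqrt k\,e^{2R(k+3)}.$$

**Lower bound on $C$.** We may assume $m=k-3\ge1$. Since $G$ is nonincreasing, we can drop the terms with $j\ge m$ from Equation (1). Then use Equation (7), the identity $D(m)=m/t_m$, the bound $m!\ge(m/e)^m$, and Lemma 2:
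$$e^{2C(k)}\ge e^m\,\frac{\prod_{j<m}G(j)}{D(m)^m}\ge\frac{e^mm!}{m^m}\cdot\frac{e_mt_m^m}{e^2m^2}\ge\frac{e^{2R(m)}}{7e^2m^{5/2}}.$$

**Comparison of $k_T$ and $\kappa$.** Since $C(k)\ge k/2$, we have $k_T\le2\log T$. If $k_T-3>\kappa$, then Lemma 1(a) and $C(k_T)\le\log T$ give
$$\tfrac12(k_T-3-\kappa)\le R(k_T-3)-\log T\le c\log(k_T+2).$$
If $k_T+4<\kappa$, then $k_T+1\le r-1$, so $C(k_T+1)>\log T$. Hence
$$\tfrac12(\kappa-k_T-4)\le\log T-R(k_T+4)\le c\log(k_T+3).$$
In all cases, $|k_T-\kappa|\le c\log\log T$. □

## D Proofs of the Corollaries

*Proof of Corollary 1.* Part (a) follows from Theorem 3 and $k_T\le2\log T$.

For (b), put $\xi_i=t_\kappa\lambda_i$ and $y=\sum_i\xi_i$, so that $\sum_i\xi_i^2=y^2/r_0$. By Cauchy–Schwarz,
$$y^2\le\sum_i\frac{\xi_i}{1+\xi_i}\cdot\sum_i\xi_i(1+\xi_i)=\kappa\Big(y+\frac{y^2}{r_0}\Big).$$
Since $\kappa\le2\log T\le r_0/2$, this gives $y\le2\kappa\le4\log T$. Therefore
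$$2\log T-\kappa=\sum_i\Big(\log(1+\xi_i)-\frac{\xi_i}{1+\xi_i}\Big)\le\frac12\sum_i\xi_i^2\le\frac{8(\log T)^2}{r_0}.$$
Now apply Theorems 1 and 2.

For (c), fix $w$ and take $t=t_\kappa$ in Equation (2). The projected initializations $z_j$ have law $Q$. By Jensen's inequality,
$$\exp\Big(-\tfrac12\mathbb E\min_jY(z_j)\Big)\le\sum_j\mathbb Ee^{-Y(z_j)/2}=Te^{-R(\kappa)}=1.$$
So the expected error is at least $D_w(\kappa)$. Its average over $w$ is at least $D(2\log T)$, which is at least $L(\lceil2\log T\rceil+3)$ by Theorem 2. □

*Proof of Corollary 2.* Let $O$ be Haar distributed. Then $O^Tw$ is standard normal and independent of $O$. So the vectors $O^Tz$, for $z\in\mathcal C$, form an isotropic search for the target $O^Tw$. Theorem 1 gives the bound on average over $O$, and hence for some $O$.

For the second claim, put $\delta=c\log\log T=O(\log r)$. If $\kappa\ge\sqrt r$, convexity gives
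$$D(\kappa)-D(\kappa+\delta)\le\delta D(0)/\kappa\le\delta\operatorname{tr}A/\sqrt r.$$
If $\kappa<\sqrt r$, the inequality $\log(1+x)\le\frac x{1+x}\big(1+\log(1+x)\big)$ gives
$$2\log T\le\sqrt r\,\big(1+\log(1+t_\kappa\operatorname{tr}A)\big).$$
Therefore
$$D(\kappa)=\frac\kappa{t_\kappa}\le\frac{\sqrt r\,\operatorname{tr}A}{e^{2(\log T)/\sqrt r-1}-1}.$$
In both cases $D(\kappa)-D(\kappa+\delta)=o(\operatorname{tr}A)$, uniformly in $A$. □
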